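# Balanced Filtering with Reusable Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the balanced filtering scheme of Deng, Diana, Kearns and Roth, a proxy that says little about anyone's sensitive group is trained first, and acceptance probabilities for its values are computed afterwards. We determine how much the second step can accomplish if the proxy is never retrained. Suppose that a target composition over $K$ groups can be reached, by an $\alpha$-disclosive proxy built for that target, while accepting a $\tau$ fraction of the population. We construct a single $(\alpha+\epsilon)$-disclosive proxy that reaches *every* such target exactly while accepting an $\Omega(\tau^{\lfloor K/2\rfloor})$ fraction. For small $\alpha$ and $\epsilon$, we show that no proxy of any form does better in the worst case. The lower bound holds even if the target is always uniform and only the base rates drift, by an arbitrarily small amount. If the means of $d$ further statistics must also be matched, the optimal exponent is $\min\{K,\lfloor (K+d)/2\rfloor\}$. If an error $\beta$ in the composition is tolerated, the worst-case loss for $K\ge4$ is a factor of $\Theta(\beta^{-(K-3)/2})$.

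## 1 Introduction

An institution may need to control the group composition of a cohort without seeing which group each candidate belongs to. Deng, Diana, Kearns and Roth [1] propose doing so in two steps. A *proxy* maps each candidate to a value that moves the probability of any group by at most $\alpha$. A quadratic program then assigns an acceptance probability to each value. As they note, this second step extends to targets other than the uniform one.

For example, a state university system might train and audit one proxy and then hand it to all of its campuses. The campuses have different targets, and their applicant pools change from year to year. Each also has seats to fill, so it cares about its *yield*, the fraction of candidates it accepts. Can one proxy serve them all, and how much yield is lost compared to training a proxy for each?

We answer this question with matching bounds. Our proxy hides the candidate in a random list of decoys and reports one vertex of a polytope determined by that list. It has two properties: (1) every attainable target is an average of these vertices, and (2) each candidate contributes to few vertices, by the Upper Bound Theorem for polytopes. The matching example is a population in which many targets compete for one small set of candidates, and the disclosure constraint keeps them from sharing it.

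### 1.1 Related Work

The closest work is [1]. Its tree is grown toward one fixed target, and its guarantees do not bound the yield.

In information design, Strack and Yang [2] characterize the signals that reveal nothing about a protected attribute, and Xu and Zhao [3] allow bounded disclosure. In general, many such signals are undominated and none is best for all users. He, Sandomirskiy and Tamuz [4] show that a best one does exist when the state to be conveyed is binary. Universal optimality has also been studied in differential privacy [5, 6]. These works compare signals by their expected utility over the whole population. A filter can instead discard candidates, and we show that this always makes a universal signal possible. We know of no earlier bounds on the resulting yield.

Several of our ingredients are borrowed. Rassouli and Gündüz [7] build attribute-blind mechanisms from the extreme points of a polytope of permitted posteriors. Hiding a record among random ones is familiar from shuffling [8]. Lemma 1 is the usual revelation argument [9], and Lemma 5 adapts the proof of the centerpoint theorem [10]. Our hard population resembles standard examples of Minkowski sums with many vertices [11].

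### 1.2 Limitations and Discussion

Our contributions are a reusable proxy (Section 3) and a proof that its yield is optimal (Section 4). Treating $K$, $\alpha$ and $\epsilon$ as constants with $\alpha+\epsilon\le 1/(8K)$, the results are as follows.

| What must be matched | Best worst-case yield |
|---|---|
| Group composition, exactly | $\Theta(\tau^{\lfloor K/2\rfloor})$ |
| Composition and $d$ other means | $\Theta(\tau^{\min\{K,\lfloor (K+d)/2\rfloor\}})$ |
| The entire cohort distribution | $\Theta(\tau^{K})$ |
| Composition within $\beta$, for $K\ge4$ and $\tau$ small in terms of $\beta$ | $\Theta(\tau\beta^{(K-3)/2})$ |

In the first row, reuse costs a constant factor for two or three groups, and it squares the yield for four or five. Three qualifications apply.

- **The construction uses group probabilities.** It needs $\Pr[z=k\mid x]$ and unlabeled samples, though never a candidate's actual group. It therefore does not meet the further aim in [1] of never training a predictor of the attribute. The lower bounds apply to all proxies, including trees of any size over any model class.
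- **Disclosure concerns the proxy value alone.** As in [1], nothing is promised against an observer who also knows the candidate's features.
- **The bounds are tight in $\tau$ and in $\beta$ separately.** We do not determine the joint trade-off. For exact compositions, our upper and lower bounds also differ by one power of $\epsilon$.

## 2 Model and Preliminaries

A *population* is a distribution of pairs $(x,z)\in\mathcal X\times[K]$, where $K\ge2$. We take $\mathcal X$ to be finite, but no bound depends on its size. Let $P$ be the law of $x$, let $p(x)=(\Pr[z=k\mid x])_{k\in[K]}$, and let $r=\mathbb E_P[p(x)]$ be the base rates. A distribution $\mu$ on $\mathcal X$ has *composition* $p(\mu)=\mathbb E_\mu[p(x)]$. We write $U=(1/K,\dots,1/K)$ and

$$B_a=\Big\{u\in\mathbb R^K:\ \sum_k u_k=1,\ \|u-r\|_\infty\le a\Big\}.$$

**Definition 1 (Disclosive Proxy [1]).** A proxy $g$ is a randomized map from $\mathcal X$ to a finite set, whose coins are independent of $(x,z)$. For a value $v$ of positive probability, let $P_v$ be the law of $x$ given $g(x)=v$. The *row* of $v$ is $p(P_v)$, which is the law of $z$ given $g(x)=v$. The proxy is *$\alpha$-disclosive* if all of its rows lie in $B_\alpha$.

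**Definition 2 (Yield and Cohort).** Suppose that a candidate with proxy value $v$ is accepted with probability $\rho_v$. The *yield* is $\mathbb E[\rho_{g(x)}]$. The *cohort* is the law of $x$ given acceptance, which is a mixture of the $P_v$.

Throughout, $0<\tau\le1/2$. We first describe what a proxy can do when it is dedicated to one cohort.

**Definition 3 (Admissible Cohort).** A distribution $\mu$ on $\mathcal X$ is *$(\alpha,\tau)$-admissible* if $p(\mu)\in B_\alpha$ and $\tau\mu(x)\le P(x)$ for all $x$.

**Lemma 1 (Dedicated Proxies).** *Some $\alpha$-disclosive proxy produces the cohort $\mu$ at yield at least $\tau$ if and only if $\mu$ is $(\alpha,\tau)$-admissible. Two proxy values suffice.*

*Proof.* A cohort produced at yield $y$ satisfies $y\mu\le P$, and its composition is an average of rows. Conversely, let $g(x)=1$ with probability $\tau\mu(x)/P(x)$ and $g(x)=0$ otherwise, and accept the value $1$. The two rows are $p(\mu)$ and $r-\frac{\tau}{1-\tau}(p(\mu)-r)$. Both lie in $B_\alpha$. ∎

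A user may care about more than composition, such as the cohort's mean test score. We model this by a map $\phi:\mathcal X\to\mathbb R^d$ that is known when the proxy is built. Let $\Phi(x)=(p(x),\phi(x))$, and call $\Phi(\mu)=\mathbb E_\mu[\Phi(x)]$ the *profile* of $\mu$. The setting of [1] is $d=0$. If $\phi(x)$ is the indicator vector of $x$, the profile determines $\mu$ and hence every within-group distribution.

**Definition 4 (Reusable Proxy).** Fix $\alpha$, $\tau$ and $\beta\ge0$. A proxy is *reusable at yield $y$* if, for every $(\alpha,\tau)$-admissible $\mu$, some acceptance probabilities give yield at least $y$ and a cohort $\nu$ with $\|\Phi(\nu)-\Phi(\mu)\|_2\le\beta$.

Given $K,d,\alpha,\epsilon$, let $Y(\tau,\beta)$ be the supremum of the $y$ such that every population and every $\phi$ admit an $(\alpha+\epsilon)$-disclosive proxy reusable at yield $y$. We set $Y=0$ if there is no such $y$. The exponent in our results is

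$$J=\min\{K,\lfloor (K+d)/2\rfloor\}.$$

Finally, we state three known results that we use along with Helly's theorem.

**Theorem 1 (Upper Bound Theorem [12]; see [10, §5.5]).** *A $D$-dimensional polytope with at most $n$ vertices has at most $2^{D+2}n^{\lfloor D/2\rfloor}$ faces, including itself and the empty face.*

**Theorem 2 (Random Convex Hulls [13]).** *Suppose that a distribution on $\mathbb R^D$ gives mass at least $\delta>0$ to every closed halfspace containing a point $s$. Then $s$ lies in the convex hull of $\lceil 3D/\delta\rceil$ independent samples with probability at least $1/2$.*

**Theorem 3 (Polytope Approximation [14]).** *For $0<\beta\le1$, every nonempty compact convex subset of the unit ball of $\mathbb R^D$ is within Hausdorff distance $\beta$ of a polytope with $O_D(\beta^{-(D-1)/2})$ vertices.*

In Theorem 3 we may take the vertices to lie in the set. To see this, apply it with $\beta/2$ and move each vertex to the nearest point of the set.

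## 3 Constructing a Reusable Proxy

Fix $0<\epsilon<1$, and set

$$a=\alpha+\epsilon,\qquad n=2\left\lceil \frac{3K(K+1)}{\epsilon\tau}\right\rceil\le\frac{10K^2}{\epsilon\tau}.$$

We work with lists $\mathbf x=(x_1,\dots,x_n)$ drawn from $P^n$. For $\lambda\in\mathbb R^n_{\ge0}$ we write $|\lambda|=\sum_i\lambda_i$, and $\delta_x$ denotes the point mass at $x$.

### 3.1 From the Population to a Random List

We first express any admissible cohort as an average of reweighted lists. Rejection sampling would give the right average, but an unlucky list could violate the disclosure constraint, and discarding unlucky lists would bias the average. The next lemma avoids both problems.

**Lemma 2 (Unbiased Reweighting).** *For every $(\alpha,\tau)$-admissible $\mu$ there is a map $\lambda:\mathcal X^n\to\mathbb R^n_{\ge0}$ such that*

1. *$|\lambda(\mathbf x)|\le1$ for all $\mathbf x$;*
2. *$\sum_i\lambda_i(\mathbf x)\,p(x_i)\in|\lambda(\mathbf x)|\,B_a$ for all $\mathbf x$;*
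3. *$\mathbb E_{\mathbf x\sim P^n}\big[\sum_i\lambda_i(\mathbf x)\,\delta_{x_i}\big]=\mu/4$.*

These weights depend on $\mu$, which the proxy does not know. We therefore prepare, for each list, a set of weightings that generates the profiles of all permitted ones.

**Lemma 3 (Generators with Small Overlap).** *Let $\Lambda=12^Kn^{J-1}$. For every list $\mathbf x$ there is a finite, possibly empty, set $W(\mathbf x)$ of stochastic vectors in $\mathbb R^n$ such that*

1. *$\sum_iw_i\,p(x_i)\in B_a$ for all $w\in W(\mathbf x)$;*
2. *if $\lambda$ is stochastic and $\sum_i\lambda_i\,p(x_i)\in B_a$, then $\sum_i\lambda_i\Phi(x_i)$ lies in the convex hull of $\{\sum_iw_i\Phi(x_i):w\in W(\mathbf x)\}$;*
3. *each index $i$ is in the support of at most $\Lambda$ members of $W(\mathbf x)$.*

*If $d=0$, $K\ge3$, and the second property is required only up to distance $\beta\in(0,1]$, we may instead take $\Lambda=O_K(\beta^{-(K-3)/2})$.*

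Both lemmas are proved in Appendix A.

### 3.2 The Proxy and Its Acceptance Probabilities

> **Algorithm 1: Reusable Proxy**
>
> **Require:** candidate $x$, sampling access to $P$, the sets $W(\cdot)$ and bound $\Lambda$ of Lemma 3
>
> 1. Draw $I$ uniformly from $[n]$ and set $x_I=x$.
> 2. For each $i\ne I$, draw $x_i\sim P$ independently.
> 3. Return $(\mathbf x,w)$ with probability $w_I/(2\Lambda)$, for each $w\in W(\mathbf x)$.
> 4. With the remaining probability, return $\bot$.

By the third property in Lemma 3, the probabilities in step 3 sum to at most $1/2$.

**Theorem 4 (Reusable Proxy).** *Algorithm 1 is $(\alpha+\epsilon)$-disclosive and is reusable at yield $1/(8\Lambda n)$. Consequently,*

$$Y(\tau,0)\ \ge\ \frac{1}{8\cdot12^K}\left(\frac{\epsilon\tau}{10K^2}\right)^{J}.$$

*If $d=0$, $K\ge3$ and $0<\beta\le1$, then also $Y(\tau,\beta)=\Omega_K(\epsilon\tau\beta^{(K-3)/2})$.*

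*Proof.* When $x\sim P$, the list has law $P^n$ and is independent of $I$. Hence

$$\Pr[g(x)=(\mathbf x,w),\ I=i]=\frac{P^n(\mathbf x)\,w_i}{2\Lambda n}.$$

The value $v=(\mathbf x,w)$ thus has probability $P^n(\mathbf x)/(2\Lambda n)$, and $P_v=\sum_iw_i\delta_{x_i}$. Its row lies in $B_a$ by Lemma 3. Let $\xi\le1/2$ be the total probability of these values, and let $u\in B_a$ be their average row. The row of $\bot$ is $r-\frac{\xi}{1-\xi}(u-r)$, which also lies in $B_a$.

Now let $\mu$ be admissible, and take $\lambda$ from Lemma 2. By Lemma 3, for each list there are numbers $\rho_{\mathbf x,w}\ge0$ with

$$\sum_w\rho_{\mathbf x,w}=|\lambda(\mathbf x)|\le1,\qquad \sum_w\rho_{\mathbf x,w}\sum_iw_i\Phi(x_i)=\sum_i\lambda_i(\mathbf x)\Phi(x_i).\tag{1}$$

Use these as acceptance probabilities, and reject $\bot$. The yield is $\mathbb E|\lambda(\mathbf x)|/(2\Lambda n)=1/(8\Lambda n)$. The profile of the cohort is

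$$\frac{\mathbb E\big[\sum_i\lambda_i(\mathbf x)\Phi(x_i)\big]}{\mathbb E|\lambda(\mathbf x)|}=\Phi(\mu).$$

With the approximate form of Lemma 3, the second equality in (1) holds up to distance $\beta|\lambda(\mathbf x)|$. The profile is then within $\beta$ of $\Phi(\mu)$. ∎

Since $J\le K$ for every $d$, Theorem 4 applies when $\phi(x)$ is the indicator vector of $x$. One proxy can therefore reproduce exactly any cohort that any $\alpha$-disclosive proxy produces at yield $\tau$. This includes the cohort with the least within-group distortion, however distortion is measured.

## 4 Limits on Reusing a Proxy

We now show that the yields in Theorem 4 are optimal. The difficulty is that the composition has only $K-1$ degrees of freedom. These must encode both what the proxy has to hide and what distinguishes one target from another. Each lost factor of $\tau$ will use one degree of freedom for each purpose, which explains the exponent $\lfloor K/2\rfloor$.

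### 4.1 A Population with a Scarce Hub

Let $0<\alpha\le1/2$, and choose

- integers $L,m\ge1$ with $L\le K-1$ and $L(m+1)+2\le K+d$;
- a set $T\subset[0,1]^m$ of $M$ points with pairwise distances at least $\Delta\in(0,1]$;
- weights $0<\omega\le\theta\le1/(2L)$ with $\tau\omega\le\theta/M$.

The feature space consists of a *hub* of mass $\tau$, *spokes* $(i,t)\in[L]\times T$ of mass $\theta/M$ each, and a *filler* with the remaining mass. The spokes $(i,\cdot)$ form *cluster* $i$.

Each point has a coarse composition $b(x)$. Let $o$ be the uniform distribution on groups $L+1,\dots,K$, and let $e_i$ be the point mass on group $i$. We set $b=o$ at the hub and the filler, and $b=(o+e_i)/2$ on cluster $i$.

Each point also has a code $\psi(x)=(\psi_0,\psi_1,\dots,\psi_L)\in\mathbb R\times(\mathbb R^m)^L$. At the filler, $\psi_0=1$. At the spoke $(i,t)$, we have $\psi_0=\|t\|_2^2$ and $\psi_i=t$. All other entries, including those of the hub, are zero.

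The vectors $(u,u')\in\mathbb R^K\times\mathbb R^d$ with $u_1=\dots=u_L=0$ and $\sum_ku_k=0$ form a space of dimension $K-L-1+d\ge Lm+1$. Fix an injective linear map $\Psi$ from $\mathbb R^{Lm+1}$ into this space, scaled to send $[0,m]^{Lm+1}$ into $[-1,1]^{K+d}$. Define

$$\Phi(x)=(b(x),0)+\frac{\alpha}{K}\,\Psi\psi(x).\tag{2}$$

The first $K$ coordinates form a probability vector, because every perturbed entry of $b(x)$ is at least $1/(2K)\ge\alpha/K$. For $i\le L$, the function $2p_i(x)$ is the indicator of cluster $i$.

For each $\mathbf t=(t_1,\dots,t_L)\in T^L$, let $\mu_{\mathbf t}$ put weight $\omega$ on each spoke $(i,t_i)$ and the remaining weight on the hub. Then $\tau\mu_{\mathbf t}\le P$.

**Lemma 4 (The Hub Cannot Be Shared).** *There is a constant $c>0$, depending only on $K$ and $d$, for which the following holds. Let $g$ be a proxy whose rows all give probability at least $\sigma>0$ to each of the groups $1,\dots,L$, and let $\beta\le c\alpha\sigma\Delta^2$. If $g$ can match each profile $\Phi(\mu_{\mathbf t})$ within $\beta$ at yield at least $y$, then $y\le4\tau/M^L$.*

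*Proof.* Define

$$\ell_{\mathbf t}(x)=\psi_0(x)-2\sum_{i=1}^L\langle t_i,\psi_i(x)\rangle+2\sum_{i=1}^L\|t_i\|_2^2\,p_i(x).$$

This equals $0$ at the hub, $1$ at the filler, and $\|t-t_i\|_2^2$ at the spoke $(i,t)$. It is therefore nonnegative and has mean zero under $\mu_{\mathbf t}$.

Since $b(x)=o+\sum_{i\le L}p_i(x)(e_i-o)$, we can solve (2) for $\psi(x)$ as an affine function of $\Phi(x)$. Hence $\ell_{\mathbf t}(x)$ is an affine function of $\Phi(x)$, with Lipschitz constant $O_{K,d}(1/\alpha)$. Let $\nu$ be the cohort that matches $\mu_{\mathbf t}$. For small enough $c$,

$$\mathbb E_\nu[\ell_{\mathbf t}]\le\sigma\Delta^2/16\qquad\text{and}\qquad 2L\beta\le1/16.$$

Thus $\nu$ puts at most $1/16$ on the filler and at most $L\omega+2L\beta\le9/16$ on the spokes. It puts at least $3/8$ on the hub.

Say that a proxy value $v$ *belongs to* $\mathbf t$ if $\mathbb E_{P_v}[\ell_{\mathbf t}]<\sigma\Delta^2/2$. By Markov's inequality, the values that do not belong to $\mathbf t$ supply at most $1/8$ of $\nu$. Therefore

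$$\Pr[x\text{ is the hub and }g(x)\text{ belongs to }\mathbf t]\ \ge\ y/4.\tag{3}$$

No value belongs to two different tuples $\mathbf t$ and $\mathbf t'$. Indeed, if $t_i\ne t'_i$, then $\ell_{\mathbf t}+\ell_{\mathbf t'}\ge\Delta^2/2$ throughout cluster $i$. Every $P_v$ gives that cluster mass at least $2\sigma$, so $\mathbb E_{P_v}[\ell_{\mathbf t}+\ell_{\mathbf t'}]\ge\sigma\Delta^2$.

The $M^L$ events in (3) are thus disjoint. The hub has mass $\tau$, so $M^Ly/4\le\tau$. ∎

### 4.2 Optimality of the Yield

**Theorem 5 (Limits on Reuse).** *Let $\alpha,\epsilon>0$ satisfy $\alpha+\epsilon\le1/(8K)$, and let $c$ be as in Lemma 4.*

1. *If $J\ge2$ and $\beta\le c\alpha\epsilon\tau^2$, then $Y(\tau,\beta)\le2^{J+1}\tau^J$.*
2. *Let $d=0$, $K\ge4$, and let $j\ge1$ be an integer. If $\beta\le c\alpha\epsilon/j^2$ and $\tau\le j^{-(K-3)}$, then $Y(\tau,\beta)\le4\tau j^{-(K-3)}$.*
3. *If $d=0$ and $K\ge4$, then $Y(\tau,0)\le4\tau\,(4\epsilon\tau/\alpha)^{\lfloor K/2\rfloor-1}$.*

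*Proof.* In all three parts, take $\theta=2(\alpha+2\epsilon)\le1/(2K)$. Groups $1,\dots,L$ then have base rate $\alpha+2\epsilon$. Every $(\alpha+\epsilon)$-disclosive proxy therefore meets the hypothesis of Lemma 4 with $\sigma=\epsilon$. It remains to choose the other parameters and check that $p(\mu_{\mathbf t})\in B_\alpha$, so that each $\mu_{\mathbf t}$ is admissible.

For the first two parts, take $\omega=\theta$, which is allowed whenever $M\le1/\tau$. The coarse compositions of $\mu_{\mathbf t}$ and $P$ then agree, so (2) gives $\|p(\mu_{\mathbf t})-r\|_\infty\le2\alpha/K\le\alpha$.

For part 1, take $L=J-1$, $m=1$, $M=\lfloor1/\tau\rfloor\ge1/(2\tau)$ and $T=\{1/M,\dots,1\}$, so that $\Delta=1/M\ge\tau$.

For part 2, take $L=1$, $m=K-3$ and $T=\{1/j,\dots,1\}^m$, so that $\Delta=1/j$.

For part 3, take $L=\lfloor K/2\rfloor-1$, $m=1$, $\omega=4\epsilon$, and any $T$ of size

$$M=\left\lfloor\frac{\alpha+2\epsilon}{2\epsilon\tau}\right\rfloor\ge\frac{\alpha}{4\epsilon\tau}.$$

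Then $\tau\omega\le\theta/M$. In groups $1,\dots,L$, the vectors $p(\mu_{\mathbf t})$ and $r$ differ by exactly $(\theta-\omega)/2=\alpha$. In every other group they differ by at most $\frac{L\alpha}{K-L}+\frac{2\alpha}{K}$. This is at most $\alpha$ because $K\ge2L+2$. ∎

Part 3 shows that the extra disclosure $\epsilon$ is necessary. Letting $\epsilon\to0$, we see that with four or more groups no positive yield can be guaranteed if the reusable proxy must itself be $\alpha$-disclosive. The other two parts match Theorem 4.

**Corollary 1 (Optimal Yield).** *Fix $K$, $d$ and $\alpha,\epsilon>0$ with $\alpha+\epsilon\le1/(8K)$. Then $Y(\tau,0)=\Theta(\tau^J)$. If $d=0$ and $K\ge4$, then*

$$\sup_{\tau}\ \frac{\tau}{Y(\tau,\beta)}=\Theta\big(\beta^{-(K-3)/2}\big)\qquad\text{as }\beta\to0.$$

*Proof.* Combine Theorems 4 and 5, taking $j=\lfloor\sqrt{c\alpha\epsilon/\beta}\rfloor$. When $J=1$, we also need $Y(\tau,0)\le\tau$. For this, take two feature values of masses $\tau$ and $1-\tau$ whose group probabilities are at $\ell_\infty$ distance $\alpha$. The point mass on the first value is admissible, and no other cohort has its composition. ∎

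Matching an entire cohort matches any $K$ statistics of it, so the exponent $K$ is optimal for that task as well.

### 4.3 Uniform Balance under Changing Base Rates

Reuse matters even when the only goal is the uniform balance studied in [1]. Call a collection of populations a *family of pools* if they share the law of $x$ given $z$ and differ only in their base rates. The proxy is fixed, while the acceptance probabilities may be recomputed with full knowledge of each pool.

**Theorem 6 (Changing Base Rates).** *Let $K\ge4$, $\tau\le1/4$ and $0<\delta\le1/(22K)$. Consider families of pools whose base rates are within $\delta$ of $U$ in every coordinate.*

1. *If every pool can be exactly balanced by some filter of yield at least $\tau$, then one proxy is $11\delta$-disclosive on all pools and exactly balances each at yield $\Omega_K((\delta\tau)^{\lfloor K/2\rfloor})$.*
2. *There is a family in which every pool is exactly balanced by its own $\delta$-disclosive proxy at yield at least $\tau/2$, and the following holds. If a proxy is $1/(2K)$-disclosive on even one pool and exactly balances every pool at yield at least $y$, then $y\le6(2\tau)^{\lfloor K/2\rfloor}$.*

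The proof is in Appendix A. The bound in part 2 does not depend on $\delta$, so the loss is already present when the base rates move by an arbitrarily small amount.

## 5 Discussion and Future Work

A proxy can be fixed before the target is known. With slightly more disclosure, it can still produce every cohort that a dedicated proxy could, and the cost falls on the yield. For exact composition targets, this cost is a constant factor up to three groups and can grow by a factor of order $1/\tau$ with every two further groups. With many groups, retraining can therefore be worth far more than any improvement to the acceptance probabilities.

We leave open the joint dependence on $\tau$ and $\beta$, the last power of $\epsilon$, and whether extra disclosure is needed when $K=3$. It would also be useful to obtain the same yields from a cost-sensitive classification oracle, without estimating group probabilities.

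## References

[1] S. Deng, E. Diana, M. Kearns, A. Roth. Balanced filtering via disclosure-controlled proxies. arXiv:2306.15083.

[2] P. Strack, K. H. Yang. Privacy-preserving signals. *Econometrica* 92(6), 2024.

[3] Z. Xu, W. Zhao. Privacy-constrained signals. arXiv:2511.21196.

[4] K. He, F. Sandomirskiy, O. Tamuz. Private private information. arXiv:2112.14356.

[5] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[6] H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.

[7] B. Rassouli, D. Gündüz. On perfect privacy and maximal correlation. arXiv:1712.08500.

[8] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[9] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review* 101(6), 2011.

[10] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

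[11] K. Fukuda, C. Weibel. f-vectors of Minkowski additions of convex polytopes. *Discrete & Computational Geometry* 37, 2007.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[13] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, Theorem 14.

[14] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 1975.

## A Omitted Proofs

The mean of a cohort can depend on rare points, so it need not lie in the convex hull of a random list. We first show that setting aside an $\epsilon$ fraction of the cohort removes this problem.

**Lemma 5 (Deep Trimmed Mean).** *Let $\mu$ be a distribution on $\mathcal X$, let $f:\mathcal X\to\mathbb R^D$, and let $0<\epsilon<1$. There are distributions $\mu',\mu''$ with $\mu=(1-\epsilon)\mu'+\epsilon\mu''$ such that every closed halfspace $S$ containing $\mathbb E_{\mu'}[f]$ has $\mu(f\in S)\ge\epsilon/(D+1)$.*

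*Proof.* Let $\mathcal D$ be the compact convex set of means $\mathbb E_{\mu'}[f]$, over distributions $\mu'$ with $(1-\epsilon)\mu'\le\mu$. Call a closed halfspace *heavy* if its mass is at least $1-\epsilon/(D+1)$.

Any $D+1$ heavy halfspaces have an intersection of mass at least $1-\epsilon$. Conditioning $\mu$ on that intersection gives a point of $\mathcal D$ lying in all of them. By Helly's theorem, some $s=\mathbb E_{\mu'}[f]\in\mathcal D$ lies in every heavy halfspace.

Suppose that a closed halfspace $S\ni s$ had mass below $\epsilon/(D+1)$. The finitely many points $f(x)\notin S$ would then lie in a heavy halfspace disjoint from $S$, which is a contradiction. Finally, set $\mu''=(\mu-(1-\epsilon)\mu')/\epsilon$. ∎

**Proof of Lemma 2 (Unbiased Reweighting).** Consider the maps $\lambda$ that satisfy the first two properties and $\mathbb E|\lambda(\mathbf x)|=1/4$. These are linear constraints, so the corresponding distributions $4\,\mathbb E[\sum_i\lambda_i(\mathbf x)\delta_{x_i}]$ form a compact convex set $\mathcal S$. We must show that $\mu\in\mathcal S$. By the separation theorem, it suffices to find, for each $h:\mathcal X\to\mathbb R$, some $\nu\in\mathcal S$ with $\mathbb E_\nu[h]=\mathbb E_\mu[h]$.

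The map $f=(p,h)$ takes values in an affine space of dimension $K$. Apply Lemma 5 in that space to obtain $\mu'$, $\mu''$ and $s=\mathbb E_{\mu'}[f]$. We use the two halves of the list separately.

*First half.* Since $P\ge\tau\mu$, every closed halfspace containing $s$ has $P$-mass at least $\epsilon\tau/(K+1)$. By Theorem 2, with probability at least $1/2$ there is a stochastic vector $w$ with $\sum_{i\le n/2}w_if(x_i)=s$.

*Second half.* Mark each $x_i$ independently with probability $\epsilon\tau\mu''(x_i)/P(x_i)$. This is at most $1$ because $\epsilon\tau\mu''\le\tau\mu\le P$. Each position is marked with overall probability $\epsilon\tau$, so some position is marked with probability at least $1-e^{-\epsilon\tau n/2}\ge1/2$. Given this event, the first marked point $x_j$ has law $\mu''$.

The halves are independent, so both succeed with some probability $\zeta\ge1/4$. On success, put weights $(1-\epsilon)w$ on the first half and weight $\epsilon$ on position $j$. The resulting composition is

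$$(1-\epsilon)p(\mu')+\epsilon\,p(x_j)=p(\mu)+\epsilon\big(p(x_j)-p(\mu'')\big)\in B_{\alpha+\epsilon}.$$

Given success, the weighted mean of $h$ has expectation $(1-\epsilon)\mathbb E_{\mu'}[h]+\epsilon\,\mathbb E_{\mu''}[h]=\mathbb E_\mu[h]$. On failure, set all weights to zero.

Define $\lambda(\mathbf x)$ by averaging these weights over the marks and dividing by $4\zeta\ge1$. Both operations preserve the first two properties, and $\mathbb E|\lambda(\mathbf x)|=1/4$. The corresponding $\nu\in\mathcal S$ has $\mathbb E_\nu[h]=\mathbb E_\mu[h]$. ∎

**Proof of Lemma 3 (Generators with Small Overlap).** Let $Q=\operatorname{conv}\{\Phi(x_i):i\in[n]\}$ and $Q_a=Q\cap(B_a\times\mathbb R^d)$. Assign to each vertex of $Q$ one index at which it occurs.

For a vertex $v$ of $Q_a$, let $F(v)$ be the smallest face of $Q$ containing $v$. Let $G(v)$ be the smallest face of $B_a$ containing the first $K$ coordinates of $v$. Write $v$ as a convex combination of the vertices of $F(v)$, using their assigned indices, and put this weight vector into $W(\mathbf x)$. The first two properties hold because $Q_a$ is the convex hull of its vertices.

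The point $v$ is in the relative interior of both $F(v)$ and $G(v)\times\mathbb R^d$. If their affine hulls shared a line through $v$, a segment centered at $v$ would lie in $Q_a$. Since $v$ is a vertex, the affine hulls meet only at $v$. Hence the pair $(F(v),G(v))$ determines $v$, and

$$\dim F(v)\le K-1-\dim G(v).\tag{4}$$

There are at most $3^K$ choices of $G(v)$, since each coordinate is at its upper limit, at its lower limit, or free. Index $i$ is used for $v$ only if $\Phi(x_i)$ is a vertex of $F(v)$. We count the possible faces $F(v)$ in two ways.

- By (4), the affine hull of $F(v)$ is spanned by $\Phi(x_i)$ and $K-1$ further points of the list, with repetition allowed. A face is determined by its affine hull, so there are at most $n^{K-1}$ possibilities.
- Unless $Q$ is a single point, the faces containing the vertex $\Phi(x_i)$ correspond to the faces of its vertex figure. This is a polytope of dimension at most $K+d-2$ with at most $n$ vertices. By Theorem 1, there are at most $2^{K+d}n^{\lfloor (K+d)/2\rfloor-1}$ possibilities.

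Using the first count when $d\ge K$ and the second when $d<K$ gives at most $4^Kn^{J-1}$ faces. This proves the third property.

For the approximate statement, let $d=0$. Consider the at most $2K$ nonempty sets $Q_a\cap\{u:u_k=r_k\pm a\}$. Each lies in the unit ball and has dimension at most $K-2$. By Theorem 3, each is within $\beta$ of the convex hull of $O_K(\beta^{-(K-3)/2})$ of its points. Let $W(\mathbf x)$ contain one weight vector for each of these points, together with the $i$th unit vector for every $i$ with $p(x_i)\in B_a$.

A vertex $v$ of $Q_a$ that lies in none of these sets has $G(v)=B_a$, so by (4) it is one of the $p(x_i)$. Thus every vertex of $Q_a$, and by convexity every point of $Q_a$, is within $\beta$ of the hull generated by $W(\mathbf x)$. Each index is used by at most one of the unit vectors and by $O_K(\beta^{-(K-3)/2})$ other vectors. ∎

**Proof of Theorem 6 (Changing Base Rates).** A filter accepts members of a given group at the same rate in every pool of a family. We use this fact in both parts.

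*Part 1.* Let $P$ be the population with the family's conditional laws and with base rates $U$. A filter balances the pool with base rates $\pi$ if and only if its composition $u$ on $P$ satisfies $u_k\propto1/\pi_k$. In that case

$$|u_k-1/K|\le\frac{2\delta}{1-K\delta}\le3\delta.$$

If its yield on the pool is at least $\tau$, then its yield on $P$ is at least $\sum_k\tau/(K^2\pi_k)\ge\tau$. Its cohort on $P$ is therefore $(3\delta,\tau)$-admissible.

Apply Theorem 4 to $P$ with $d=0$, $\alpha=3\delta$ and $\epsilon=\delta$. Passing from $P$ to a pool multiplies all probabilities by factors in $[1-K\delta,1+K\delta]$. Yields thus fall by at most half, and each entry of a row changes by at most $3K\delta(1/K+4\delta)\le6\delta$. The disclosure on the pool is at most $4\delta+6\delta+\delta=11\delta$.

*Part 2.* Take the population of Section 4.1 with $d=0$, $L=\lfloor K/2\rfloor-1$, $m=1$, $M=\lfloor1/\tau\rfloor$ and $\theta=\omega=1/K$. Write $u^{\mathbf t}=p(\mu_{\mathbf t})$. Define pool $\mathbf t$ by multiplying the probability of each pair $(x,k)$ by $1/(Z_{\mathbf t}u^{\mathbf t}_k)$, where $Z_{\mathbf t}=\sum_kr_k/u^{\mathbf t}_k$. A filter balances pool $\mathbf t$ if and only if its composition on the original population is $u^{\mathbf t}$.

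As the parameter $\alpha$ in (2) tends to zero, $r$ and all the $u^{\mathbf t}$ converge to a common vector with entries at least $1/(2K)$, and $Z_{\mathbf t}\to K$. Choose $\alpha$ small enough that

- all pools have base rates within $\delta$ of $U$;
- all multipliers are at most $3$;
- $K/Z_{\mathbf t}\in[1/2,2]$ for all $\mathbf t$.

The filter that accepts $x$ with probability $\tau\mu_{\mathbf t}(x)/P(x)$ balances pool $\mathbf t$ at yield $K\tau/Z_{\mathbf t}\in[\tau/2,1/2]$. As in Lemma 1, it is a $\delta$-disclosive proxy for that pool.

Now let $g$ be $1/(2K)$-disclosive on some pool. Its rows on that pool are strictly positive, so every value of $g$ occurs with positive probability in every group. Its rows on the original population are therefore bounded below by some $\sigma>0$. If $g$ balances every pool at yield at least $y$, it matches every $u^{\mathbf t}$ on the original population at yield at least $y/3$. Lemma 4 with $\beta=0$ gives $y\le12\tau/M^L\le6(2\tau)^{\lfloor K/2\rfloor}$. ∎
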